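# On the inapproximability of probabilistic planning with six states

Claude

*Autonomous unpublished manuscript*

**Abstract**

A probabilistic planning problem asks for an action sequence that drives an unobserved stochastic system to a goal. Its *value* is the supremum of the success probabilities of all such sequences. Madani, Hanks, and Condon showed that plan existence is undecidable and that the value cannot be approximated. This paper shows that both conclusions hold with six states and a bounded number of actions. For every rational $0<\varepsilon<1/2$, no algorithm distinguishes six-state problems of value $1$ from those of value $\varepsilon$. Moreover, the values of six-state problems are exactly the left-computably enumerable reals in $[0,1]$. Hence plan existence is undecidable for one fixed six-state problem, with the threshold as the only input. If the goal must be absorbing, these results hold with seven states. They also apply to six-state unobservable Markov decision processes under the average and total reward criteria. With at most three states, the value of a planning problem can be approximated to any precision. The cases of four and five states are not settled.

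*Keywords:* Probabilistic planning; Undecidability; Inapproximability; Probabilistic automata; Markov decision processes; Uncomputable reals

## 1. Introduction

An agent whose actions have uncertain effects usually cannot guarantee that it will reach its goal, so it looks for a plan that is likely to succeed. If the agent has no sensors, a plan is simply a sequence of actions. The planner receives

- a finite set of states and an initial distribution,
- a finite set of actions, each with its own transition probabilities,
- a set of goal states, and
- a rational threshold $\tau$,

and must decide whether some plan, of any length, ends in a goal state with probability greater than $\tau$.

Madani, Hanks, and Condon [10] proved this problem undecidable. Building on Condon and Lipton [4], they showed that it stays undecidable under the promise that the optimal success probability is close to $0$ or close to $1$. This gap is what rules out approximation algorithms. Their reduction stores the control of a counter machine in the states, so it gives no information about very small systems.

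Later work reduced the number of states. Rote [13] proved the exact threshold problem undecidable with seven states, and with six if states may carry fractional acceptance values. Combining the latter result with the amplification of Gimbert and Oualhadj [8] gives a constant gap with fifteen states.

This paper obtains the gap with six states, and shows that at this size the value can be prescribed. Every number in $[0,1]$ that an algorithm can approach from below is the value of a six-state problem. No other number is the value of a problem of any size.

The goal state in our construction is not absorbing, and making it absorbing costs one more state. The number of actions is bounded by an absolute constant, which we have not tried to make small.

| States | Approximating the value | Where |
|---|---|---|
| at most 3 | possible to any precision | Theorem 5.1 |
| 4 | not settled | |
| 5 | not settled; at least as hard as a joint spectral radius problem | Proposition 5.2 |
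| 6 or more | impossible; a single value can be uncomputable | Theorem 3.1 and its corollaries |

Section 2 fixes the models. Section 3 proves the main theorem and derives its consequences for planning. Section 4 treats reward criteria, and Section 5 considers smaller systems. Section 6 discusses related work and the origins of the techniques.

## 2. Problem definitions

All numerical input is rational. Distributions are row vectors. For matrices $M_a$ indexed by letters and a string $w=a_1\cdots a_t$, we write $M_w=M_{a_1}\cdots M_{a_t}$.

### 2.1. Planning problems and their values

A *planning problem* has a finite state set, a stochastic matrix $M_a$ for each of finitely many actions, an initial distribution $\mathbf x$, and a goal set with indicator column vector $\mathbf f$. The success probability of a plan and the value of the problem are

$$p(w)=\mathbf xM_w\mathbf f,\qquad \operatorname{val}=\sup_w p(w).$$

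The same data define a probabilistic finite automaton (PFA). A state is *absorbing* if no action leaves it.

**Problem 2.1 (plan existence).** Given a planning problem and a threshold $\tau$, decide whether $\operatorname{val}>\tau$.

A threshold $\tau$ is *isolated* if $\inf_w|p(w)-\tau|>0$.

A real $\alpha$ is *left-computably enumerable* (left-c.e.) if some program enumerates the rationals smaller than $\alpha$. We call this a *program for $\alpha$*. Every value is left-c.e., because plans can be listed and evaluated exactly.

### 2.2. Weighted automata

A *weighted automaton of dimension $d$* over a nonempty finite alphabet is a function $g(w)=\pi A_w\varphi$. Here $\pi$ is a nonnegative row vector, $\varphi$ is a nonnegative column vector, and the $A_a$ are nonnegative $d\times d$ matrices. Throughout, we require $g(w)>0$ for every string $w$.

### 2.3. Register programs

A *register program* has finitely many control labels, one register holding an integer, and finitely many rules. A rule $r$ has a source label, a target label, a positive rational weight $g_r$, and an update

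$$a_rk+b_r\ \longmapsto\ a'_rk+b'_r\qquad(k\in\mathbb Z).$$

It can be applied at its source label whenever the register has the form on the left. The offsets $b_r,b'_r$ are integers, and the slopes satisfy

$$(a_r,a'_r)\in\{(1,2),\ (2,1),\ (1,-3),\ (-3,1)\}.$$

Two rules of weight $1$ are distinguished as $r_{\rm in}$ and $r_{\rm out}$.

A *run* is a finite sequence of rule applications, starting from any label and any register value. Its weight is the product of the weights of its rules. A run is *complete* if it begins by applying $r_{\rm in}$ to the value $0$ and ends with $r_{\rm out}$ producing $0$. The *yield* of the program is the supremum of the weights of its complete runs.

For an integer $C\ge1$, the program is *$C$-bounded* if every run has weight at most $C$. This includes runs from configurations that no correct computation reaches.

## 3. Undecidability results for six-state planning problems

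### 3.1. Properties of the reduction

**Theorem 3.1.** *There are a constant $K$ and an algorithm with the following property. Given a rational $0<\varepsilon<1/2$ and a program for a left-c.e. real $\alpha\in[0,1]$, the algorithm outputs a planning problem with six states, one start state, one goal state, and at most $K$ actions, such that*

$$\operatorname{val}=\begin{cases}\max(\varepsilon,\alpha)&\text{if }\alpha\le1-\varepsilon,\\ 1&\text{if }\alpha>1-\varepsilon.\end{cases}$$

*The same holds with seven states and an absorbing goal state.*

The reduction has three steps. First we express the desired odds of success through the yield of a bounded register program. Next we express that yield as the supremum of the ratio of two weighted automata, of dimensions one and three. Finally, two additional states turn the ratio into a success probability.

The second step is where states are saved. The register and the control label are both stored in the ratios of three positive numbers. Rescalings preserve the product of these numbers, while averaging two of them increases the product unless they are equal. A string that departs from the program must average two very different numbers, and so incurs a penalty. Boundedness ensures that no later gain can outweigh it.

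### 3.2. Details of the reduction

#### 3.2.1. A bounded program with prescribed yield

**Lemma 3.2.** *There is a constant $n_0$ for which the following holds. Suppose we are given an integer $N\ge1$ and a program enumerating a set $E\subseteq\mathbb N^2$, where $(0,0)\in E$ and $1\le2^i3^{-j}\le2$ for all $(i,j)\in E$. Then we can construct a $96^N$-bounded register program with $n_0$ rules and yield*

$$\sup_{(i,j)\in E}\,(2^i3^{-j})^N.$$

**Proof.** It suffices to treat $N=1$ and then raise every weight to the power $N$.

*A counter machine.* We first describe a fixed nondeterministic machine $U$, whose edges are increments, decrements of positive counters, and zero tests. It has counters $e,i,j$ and some scratch counters. Write $G=2^i3^{-j}$. From a vertex called the *head*, $U$ empties its scratch counters and chooses one of three branches.

- **Up.** Check that $1/3\le G\le2$, restoring $e,i,j$ afterwards and blocking if the check fails. Then increment $i$ along an edge of weight $2$ that returns to the head.
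- **Down.** Increment $j$ along an edge of weight $1/3$ that returns to the head.
- **Stop.** Run the enumeration with index $e$ until it lists $(i,j)$. Then empty all counters and enter a final vertex with no outgoing edge.

All other edges have weight $1$.

Start at the head, with $e$ an index for $E$ and the other counters zero. A run that reaches the final vertex has weight $2^i3^{-j}$ for some $(i,j)\in E$.

Every $(i^*,j^*)\in E$ occurs in this way. Until that pair is reached, choose Down if $j<j^*$ and $G\ge1$, and choose Up otherwise. This keeps $G\ge1/3$. Since $1\le2^{i^*}3^{-j^*}\le2$, Up is chosen only when $i<i^*$ and $G\le2$.

Now consider a run from an arbitrary configuration. Up to its first visit to the head it has weight at most $2$. Afterwards, each Up or Down pass multiplies the weight and $G$ by the same factor. The portion from the first completed Up pass through the last starts with $G\ge1/3$ and ends with $G\le4$, so its weight is at most $12$. The remaining edges have weight at most $1$. Thus every run of $U$ has weight at most $24$.

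*Two counters.* Apply Minsky's simulation [11], storing the counters of $U$ as exponents of distinct primes in a counter $u$. Use the prime $2$ for $e$. Each edge becomes a subroutine that multiplies $u$ by a prime, divides it exactly, or checks nondivisibility, using a second counter $v$. Let each subroutine begin by checking $u>0$. Let it end with a zero test on $v$, which carries the weight of the simulated edge.

In an arbitrary run, the part through the first exit from a subroutine has weight at most $2$. At that point $v=0$. If $u=0$, the run is blocked. Otherwise it simulates a run of $U$, since additional prime factors of $u$ affect no instruction. All runs therefore have weight at most $48$.

*One register.* Store $u$ and $v$ as the exponents of $2$ and $3$ in a nonzero integer. Put $p=2$ for $u$ and $p=-3$ for $v$. An increment becomes $k\mapsto pk$, and a decrement becomes $pk\mapsto k$. A zero test becomes, for each $0<b<|p|$, the two rules

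$$pk+b\mapsto k,\qquad k\mapsto pk+b,$$

joined by a private label. The second rule carries the weight.

A run starting at a private label gains a factor of at most $2$ on leaving it. From any other label, a run with nonzero register simulates a two-counter run. A run with register $0$ keeps that value and cannot begin a zero test, so it has weight $1$. The program is therefore $96$-bounded.

Finally, add $r_{\rm in}\colon k\mapsto2k+2^{2^e}$ from a new label to the head, and $r_{\rm out}\colon2k+2\mapsto k$ from the final vertex to another new label. These preserve the bound. The register values $2^{2^e}$ and $2$ encode the initial and final counter contents of $U$, so the yield is as claimed. The index $e$ affects only one offset, so the number of rules is constant. □

#### 3.2.2. The averaging test

**Lemma 3.3.** *Given $C$ and a $C$-bounded register program with $n$ rules and yield $R\ge1$, we can construct weighted automata $g$ and $c$, of dimensions one and three, over at most $n^2+2$ letters, such that*

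$$\sup_w\frac{g(w)}{c(w)}=R.$$

**Proof.** Put $B=27C^{24}$ and $m=4n$. Give the rules distinct codes $\gamma_r\in\{1,3,\dots,2n-1\}$. The codes are odd and smaller than $m/2$.

*Construction.* Index the three coordinates by $0,1,3$. To each rule $r$ assign an ordering $(h_r,i_r,j_r)$ of these indices:

| slopes | $(1,2)$ | $(2,1)$ | $(1,-3)$ | $(-3,1)$ |
|---|---|---|---|---|
| ordering | $(0,1,3)$ | $(3,1,0)$ | $(1,0,3)$ | $(3,0,1)$ |

Replacing $k$ by $-k$ negates both slopes without changing the rule. After doing so where necessary, we have

$$a_r=i_r-h_r,\qquad a'_r=j_r-i_r.$$

For an integer $z$, let $S_l(z)$ multiply coordinate $l$ by $B^z$ and then multiply all coordinates by $B^{-z/3}$. This diagonal map is rational, because $B$ is a cube, and it preserves the product of the coordinates. Put $D=S_1(m)S_3(3m)$. Up to a common factor, $D^k$ multiplies coordinate $l$ by $B^{mkl}$.

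For each rule define two nonnegative linear maps.

- $\mathrm{Load}_r$ takes a pair $(X,Z)$, places $Z$ in coordinate $h_r$ and $X$ in the other two, and applies $S_{h_r}(\gamma_r-mb_r)$.
- $\mathrm{Merge}_r$ takes a triple and applies $S_{h_r}(-\gamma_r)$ and $S_{j_r}(mb'_r)$. It returns $(X,Z)$, where $X$ is the arithmetic mean of coordinates $h_r$ and $i_r$, and $Z$ is coordinate $j_r$.

The alphabet consists of $D$, $D^{-1}$, and all pairs $(r,s)$ such that the target of $r$ is the source of $s$. In the automaton $c$, the letters $D^{\pm1}$ act as named, and $(r,s)$ acts by $\mathrm{Merge}_r$ followed by $\mathrm{Load}_s$. The initial vector is $\mathrm{Load}_{r_{\rm in}}(1,1)$. The final functional applies $\mathrm{Merge}_{r_{\rm out}}$ and returns $(2X+Z)/3$. All these maps send positive vectors to positive vectors.

In the automaton $g$, the letter $(r,s)$ has weight $g_r$. The letters $D^{\pm1}$ and the initial and final weights are $1$.

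*Stages.* The evaluation of $c(w)$ divides into stages $t=1,\dots,T$. Stage $t$ applies $\mathrm{Load}_{s_t}$, a power $D^{k_t}$, and $\mathrm{Merge}_{r_t}$, producing a pair $(X_t,Z_t)$. Here $s_1=r_{\rm in}$, $r_T=r_{\rm out}$, and $g(w)=\prod_tg_{r_t}$. An arbitrary string need not satisfy $s_t=r_t$. Set

$$\nu_t=\log_B(Z_t/X_t),\qquad \Phi_t=X_t^2Z_t,\qquad \nu_0=0,\quad\Phi_0=1.$$

Fix a stage, and abbreviate $s=s_t$, $r=r_t$, $k=k_t$, and $(h,i,j)=(h_r,i_r,j_r)$. Just before averaging, the base-$B$ logarithms of the coordinates are, up to a common additive constant,

$$L_l=mkl+[l=h_s](\nu_{t-1}+\gamma_s-mb_s)-[l=h]\gamma_r+[l=j]mb'_r, \tag{1}$$

where brackets denote indicators. Let $\delta_t=L_h-L_i$. Only averaging changes the product of the coordinates, so

$$\frac{\Phi_t}{\Phi_{t-1}}=\frac{(B^{\delta_t/2}+B^{-\delta_t/2})^2}{4}\ \ge\ \max\Bigl(1,\frac{B^{|\delta_t|}}4\Bigr). \tag{2}$$

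Also, $\nu_t$ lies between $L_j-L_h$ and $L_j-L_i$.

Call the stage *tight* if $|\delta_t|<1/2$, and *loose* otherwise. If $h_s=j$, then $\delta_t=-mka_r-\gamma_r$ is an odd integer, so the stage is loose. In the other two cases we compute $\delta_t$ from (1) and define an integer $N_t$. If $h_s=h$, then

$$\delta_t=\nu_{t-1}+\gamma_s-\gamma_r-m(a_rk+b_s),\qquad N_t:=L_j-L_i=m(a'_rk+b'_r). \tag{3}$$

If $h_s=i$, then

$$-\delta_t=\nu_{t-1}+\gamma_s+\gamma_r+m(a_rk-b_s),\qquad N_t:=L_j-L_h\equiv\gamma_r\pmod m. \tag{4}$$

Thus after any tight stage, whatever preceded it, $|\nu_t-N_t|<1/2$ and $N_t$ is either odd or a multiple of $m$. We regard stage $0$ as tight, with $N_0=0$.

*Two tight stages force a correct step.* Call stage $t\ge1$ *legal* if stages $t-1$ and $t$ are both tight. For a legal stage, replace $\nu_{t-1}$ by $N_{t-1}$ in the expression for $\pm\delta_t$ in (3) or (4). The result is an integer of absolute value less than $1$, so it is zero. Hence

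$$N_{t-1}+\gamma_s\mp\gamma_r\equiv0\pmod m,$$

with the minus sign in case (3) and the plus sign in case (4).

The codes are odd and $m$ is even, so $N_{t-1}$ is even. It is therefore a multiple of $m$. Since $0<\gamma_s+\gamma_r<m$, case (4) is impossible. In case (3) we obtain $\gamma_s=\gamma_r$, so $s=r$ and

$$N_{t-1}/m=a_rk+b_r,\qquad N_t/m=a'_rk+b'_r.$$

A legal stage is thus a correct application of its rule. By the choice of alphabet, consecutive legal stages form a run of the program.

*Upper bound.* The arithmetic–geometric mean inequality gives $c(w)\ge\Phi_T^{1/3}\ge1$.

Suppose there are $q\ge1$ loose stages. By (2), each multiplies $\Phi$ by at least $B^{1/2}/4\ge C^{12}$, so $c(w)\ge C^{4q}$. A loose stage can prevent only itself and its successor from being legal. There are therefore at most $2q$ stages that are not legal, and the legal stages form at most $q+1$ runs. Each run has weight at most $C$, and so does each individual rule. Consequently

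$$g(w)\le C^{3q+1}\le C^{4q}\le c(w).$$

If no stage is loose, all stages form a single run, beginning with $r_{\rm in}$ applied to $0$. If $N_T=0$, this run is complete, and $g(w)/c(w)\le R$. Otherwise $|\nu_T|\ge1$, so $\max(X_T,Z_T)^3\ge B\Phi_T\ge B$. Then

$$c(w)\ge B^{1/3}/3=C^8\ge g(w).$$

Since $R\ge1$, the ratio is at most $R$ in every case.

*Lower bound.* Given a complete run, take $s_t=r_t$ to be its $t$th rule and $k_t$ the parameter with which that rule is applied. By (3) and induction, every $\delta_t$ is zero and $\nu_t/m$ is the register value. Hence $\Phi_T=1$ and $\nu_T=0$, which gives $X_T=Z_T=1$. So $c(w)=1$, while $g(w)$ is the weight of the run. □

#### 3.2.3. From ratios to success probabilities

For a rational $\kappa>0$, put $\psi(z)=\kappa z/(1+\kappa z)$ and $\psi(\infty)=1$.

**Lemma 3.4.** *Let $g$ and $c$ be weighted automata of dimensions $d$ and $d'$ over $\Sigma$, and let $R=\sup_wg(w)/c(w)$. We can construct a planning problem of value $\psi(R)$ with $d+d'+2$ states, one start state, one goal state, and $|\Sigma|+1$ actions. With $d+d'+3$ states, the goal can be made absorbing.*

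**Proof.** Multiply the matrices of both automata by one positive constant so that all row sums are at most $1/2$. Normalize the initial vectors $\pi,\pi'$ to distributions. Rescale the final vectors $\varphi,\varphi'$ so that their entries are at most $1/2$ and the resulting functions $P,Q$ satisfy $P/Q=\kappa g/c$. Then

$$0<P(w)+Q(w)\le1,\qquad \sup_w\frac{P(w)}{P(w)+Q(w)}=\psi(R).$$

The *left side* consists of the states of $P$ and a new start state. The *right side* consists of the states of $Q$ and a new goal state. An action in $\Sigma$ applies the corresponding matrix on each side and sends the missing probability to that side's new state. It fixes both new states.

There is one further action, $\#$. From a state of either automaton, it changes side with the probability given by that state's final weight. From the start and goal states it keeps the same side. It then draws a fresh state from $\pi$ or $\pi'$, according to the resulting side.

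Let $y$ be the probability of the right side just after a $\#$. After the first $\#$, $y=0$. A further round $w\#$, with $w\in\Sigma^*$, changes $y$ to

$$y+(1-y)P-yQ=(1-P-Q)\,y+(P+Q)\frac{P}{P+Q},$$

where $P,Q$ are evaluated at $w$. Thus the right side, and hence the goal, never has probability above $\psi(R)$.

Repeating a fixed round makes $y$ converge to $P/(P+Q)$. Repeating any action of $\Sigma$ afterwards moves the right side's probability to the goal in the limit. So the value is $\psi(R)$.

For the second assertion, take both automata, a start state, and absorbing goal and trap states. Actions in $\Sigma$ now send all missing probability to the start state, which they fix. The action $\#$ moves from states of $P$ to the goal according to $\varphi$, and from states of $Q$ to the trap according to $\varphi'$. It redistributes all other unabsorbed probability according to $(\pi/2,\pi'/2)$.

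A round started from this distribution reaches the goal with probability $P/2$ and the trap with probability $Q/2$. The goal therefore receives at most a fraction $\psi(R)$ of the absorbed probability. Repeating one round makes the success probability converge to $P/(P+Q)$. □

#### 3.2.4. Completing the reduction

**Proof of Theorem 3.1.** Take $\kappa=\varepsilon/(1-\varepsilon)$, so that $\psi(1)=\varepsilon$ and $\psi(\kappa^{-2})=1-\varepsilon$. Choose $N$ with $2^N>\kappa^{-2}$. From the program for $\alpha$ we can enumerate

$$E=\{(0,0)\}\cup\bigl\{(i,j):1\le2^i3^{-j}\le2,\ \ \psi\bigl((2^i3^{-j})^N\bigr)<\alpha\bigr\}.$$

Lemmas 3.2 and 3.3 give automata $g,c$ of dimensions one and three with

$$R=\sup_w \frac{g(w)}{c(w)}=\sup_{(i,j)\in E}(2^i3^{-j})^N.$$

The numbers $2^i3^{-j}$ are dense in $[1,2]$, because $\log_23$ is irrational. Therefore

$$\psi(R)=\min\bigl(\max(\varepsilon,\alpha),\ \psi(2^N)\bigr). \tag{5}$$

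In particular, $R>\kappa^{-2}$ exactly when $\alpha>1-\varepsilon$.

Add a restart letter $\diamond$. In $g$ it has weight $\kappa^2$. In $c$ its matrix is the final column vector times the initial row vector. For strings $w_1,\dots,w_t$ over the old alphabet,

$$\frac gc(w_1\diamond\cdots\diamond w_t)=\kappa^{2(t-1)}\prod_{l=1}^t\frac gc(w_l).$$

The new supremum is $\sup_{t\ge1}R(\kappa^2R)^{t-1}$. It equals $R$ if $\alpha\le1-\varepsilon$ and is infinite otherwise. Lemma 3.4 and (5) now give the stated value, with six states, or seven with an absorbing goal. There are at most $K=n_0^2+4$ actions. □

### 3.3. Undecidability of approximations

The next three corollaries hold with at most $K$ actions, one start state, and one goal state. Each also holds with seven states and an absorbing goal.

**Corollary 3.5.** *Fix a rational $0<\varepsilon<1/2$. Given a six-state planning problem whose value is promised to be either $\varepsilon$ or $1$, it is undecidable which case holds.*

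**Proof.** Given a Turing machine, let $\alpha=1$ if it halts and $\alpha=0$ otherwise. A program for $\alpha$ can be written down from the machine. Apply Theorem 3.1. □

Taking $\varepsilon$ small shows that six-state plan existence is undecidable for every fixed rational $\tau\in(0,1)$. It also excludes approximation within any fixed additive error below $1/2$, and within any fixed multiplicative factor.

### 3.4. Uncomputable values

**Corollary 3.6.** *The values of six-state planning problems are exactly the left-c.e. reals in $[0,1]$. In particular, there is one six-state problem for which plan existence is undecidable when the threshold is the only input.*

**Proof.** Every value is left-c.e., and the values $0$ and $1$ are trivially realized. For a left-c.e. $\alpha\in(0,1)$, apply Theorem 3.1 with $\varepsilon<\min(\alpha,1-\alpha)$.

Now take $\alpha=\sum_{e\in H}4^{-e-1}$, where $H$ is the halting set. This number is left-c.e. and not computable. An algorithm deciding $\alpha>\tau$ for rational $\tau$ would compute it by bisection. □

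For this fixed problem, no computable function of $n$ bounds the length of a shortest plan within $2^{-n}$ of the value. Such a bound would let us compute the value by exhaustive search.

### 3.5. The threshold-isolation problem

**Corollary 3.7.** *Deciding whether $1/2$ is isolated for a six-state planning problem is $\Sigma^0_2$-complete.*

**Proof.** Isolation has the form $\exists n\,\forall w\ |p(w)-1/2|\ge2^{-n}$, so it belongs to $\Sigma^0_2$.

Deciding whether a given program enumerates a finite set $W$ is $\Sigma^0_2$-complete [14]. Apply Theorem 3.1 with $\varepsilon=1/4$ and $\alpha=1/2-2^{-|W|-2}$, reading $2^{-\infty}$ as $0$. The resulting value is $\alpha$. Thus $1/2$ is isolated exactly when $W$ is finite. □

## 4. Undecidability results for reward criteria

An unobservable Markov decision process (UMDP) has the dynamics of a planning problem and a reward for each state–action pair. Its *total reward value* is the supremum of the expected total reward over action sequences. Its *average reward value* is the supremum, over infinite action sequences, of the lower limit of the expected average rewards.

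**Theorem 4.1.** *The six-state assertions of Theorem 3.1 and Corollary 3.5 hold for UMDPs with rewards in $[0,1]$, under either criterion. Under each criterion, every left-c.e. real in $[0,1]$ is the value of a six-state UMDP.*

**Proof.** For average reward, use the six-state construction and pay $1$ in the goal state and $0$ elsewhere. The expected reward at any time is at most $\operatorname{val}$. For $a\in\Sigma$, the expected reward along $\#(w\#)^na^\infty$ converges to the probability of the right side after the last $\#$. These probabilities come arbitrarily close to $\operatorname{val}$.

For total reward, use the seven-state construction. In each of its five unabsorbed states, let an action's reward be its probability of entering the goal. Pay nothing in the goal and the trap. The expected total reward of a plan then equals its success probability. The goal and the trap can now be merged, leaving six states.

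The remaining claims follow as in Corollaries 3.5 and 3.6. □

A UMDP is a partially observable process with a single observation, so these lower bounds apply to POMDPs. They do not extend to the discounted criterion, where truncating the horizon approximates the value.

## 5. Problems with fewer states

**Theorem 5.1.** *There is an algorithm that, given a planning problem with at most three states and a rational $\theta>0$, computes its value within $\theta$.*

The proof, in Appendix A, adds finitely many limits of plans as new actions and then bounds the length of a near-optimal plan.

For five states, an approximation algorithm would answer an exact question about matrix products. The *joint spectral radius* of a finite set of matrices is $\rho=\lim_{t\to\infty}\max_{|w|=t}\|A_w\|^{1/t}$.

**Proposition 5.2.** *If an algorithm approximates the values of five-state planning problems to any requested precision, then it is decidable whether a finite set of entrywise positive rational $2\times2$ matrices has $\rho\le1$.*

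**Proof.** Let $g(w)$ be the sum of the entries of $A_w$, and let $c(w)=1$. Lemma 3.4 with $\kappa=1$ gives a five-state problem. If $\rho>1$, then $g$ is unbounded and the value is $1$.

Suppose $\rho\le1$, and let $\Lambda$ be the ratio of the largest input entry to the smallest. Every nonempty product has spectral radius at most $1$, so its diagonal entries are at most $1$. Any two of its entries differ by a factor of at most $\Lambda^2$. Hence $g\le4\Lambda^2$, and the value is at most $1-1/(1+4\Lambda^2)$. An approximation separates the two cases. □

## 6. Summary and related work

Six states and a bounded number of actions suffice to realize every possible planning value and to make approximation impossible. With three states, approximation is possible. The least number of states at which it fails is therefore four, five, or six. We have not proved that six is optimal.

Madani, Hanks, and Condon [10] derived their planning results from the PFA emptiness problem, using the gap construction of Condon and Lipton [4], which builds on Freivalds [7]. Corollary 3.5 strengthens their Theorem 3.7 and Corollary 3.4. Theorem 4.1 strengthens their Theorems 4.2 and 4.3.

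Blondel and Canterini [1] proved emptiness and threshold isolation undecidable in fixed dimension. Rote [13] surveys and improves the bounds for emptiness, reaching seven states with four letters and eighteen states with two. His alphabets are much smaller than ours, and we do not improve his bounds for those alphabet sizes. The recent undecidability of mortality for $2\times2$ integer matrices [12] offers another route to small automata for the exact threshold problem. Our contribution concerns the gap and the set of values.

The amplification of Gimbert and Oualhadj [8], in the form of [13, Theorem 7], turns a $d$-state automaton with fractional outputs into a PFA with $2d+3$ states. This gives the fifteen-state bound quoted in the introduction. Reaching six states by that route would require $d=1$.

Chadha, Sistla, and Viswanathan [2] proved isolation $\Sigma^0_2$-complete for general PFAs, and Corollary 3.7 obtains this with six states. Corollary 3.6 resembles the characterization of the entropies of multidimensional shifts of finite type by Hochman and Meyerovitch [9]. We are not aware of an earlier characterization of PFA values.

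Several ingredients of our reduction have precedents.

- Prime encodings and arithmetic programs on one register are due to Minsky [11] and Conway [5].
- Daviaud et al. [6] use a convexity inequality to check counter computations with probabilistic automata.
- Checking a control state by adding and removing a residue code also appears in [12].
- The ratio of two weighted automata is the subject of Chistikov, Kiefer, Murawski, and Purser [3]. They prove its supremum inapproximable in general and amplify it with a restart letter.
- Lemma 3.4 adapts the repeated competition between rare events used in [4,7,8].

The new parts are the three-coordinate simulation of Lemma 3.3 and its pairing with the program of Lemma 3.2. The simulation resumes a correct run after an error, and the program's gain is bounded from every configuration. Together these properties determine the supremum over all strings exactly.

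## Appendix A. Short plans for three states

We prove Theorem 5.1. By adding unreachable states, assume there are exactly three. Write $\mathbf e_s$ for the unit row vector of state $s$.

### A.1. Normal trajectories

Adding a limit of products of action matrices as a new action does not change the value. For an ordering $(l,m,h)$ of the states, consider two such limits.

- Suppose a product fixes $l$ and $h$, and its row $m$ is supported on $\{m,h\}$ with positive weight on $h$. Its powers converge to the *copy* for this ordering, which sends $m$ to $h$ and fixes the other states.
- Suppose a product fixes $h$ and has a positive column $h$. Its powers converge to the *collapse* onto $h$, which sends every state to $h$.

Both conditions depend only on the zero patterns of products, so they are decidable. Add these actions until no more can be added. Let $0<\mu\le1/2$ be a rational lower bound on all positive transition probabilities.

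Reading a plan backwards gives a *trajectory* $\mathbf f_0=\mathbf f$, $\mathbf f_t=M_{a_t}\mathbf f_{t-1}$, with success probability $\mathbf x\mathbf f_T$. Along it, the minimum entry never decreases and the maximum never increases. Their difference is the *spread*. For each vector, fix an ordering $(l,m,h)$ that sorts its entries increasingly.

Call a trajectory *normal* if it has the following properties.

1. At a nonconstant vector, the next step is a collapse onto a maximizing state whenever one is available.
2. Otherwise, at a vector with three distinct entries, the next step is the copy for its ordering whenever that is available.
3. No vector repeats.

The steps required by 1 and 2 can only increase a vector coordinatewise, and at most two need be inserted in succession. All actions are monotone, and cutting out repetitions preserves 1 and 2. It therefore suffices to consider normal trajectories.

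Label the columns of each step by the ordering before it, and the rows by the ordering after it. A step has

- *middle type* if rows $l,h$ are $\mathbf e_l,\mathbf e_h$;
- *low type* if row $h$ is $\mathbf e_h$ and the other rows vanish in column $h$;
- *high type* if row $l$ is $\mathbf e_l$ and the other rows vanish in column $l$.

A *block* is an arbitrary single step or a sequence of steps of one type.

**Lemma A.1.** *For every $n\ge1$, a block of a normal trajectory can be replaced by at most $6n+5$ steps, changing each entry of its final vector by at most $(1-\mu)^n$.*

**Proof.** Since vectors do not repeat, at most five permutation steps occur consecutively. We may thus assume that the block has more than $n$ other steps.

In a low block, each nonpermutation step multiplies the difference between entries $l$ and $m$ by at most $1-\mu$. Keep the block through its $n$th such step. Further steps of low type fix entry $h$ and keep the other two within an interval of length at most $(1-\mu)^n$. Shorten the rest to at most five steps by cutting between equal orderings. High blocks are symmetric.

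In a middle block, entries $l,h$ are fixed, and each nonpermutation step multiplies an error in entry $m$ by at most $1-\mu$. Keep the block from its $n$th last such step onward, and shorten the preceding part in the same way. □

### A.2. Phases

Put $\zeta=\mu^8/5$ and $\eta=\mu\zeta$. A *phase* is a segment of a trajectory that starts at a nonconstant vector and retains at least a fraction $1-\eta$ of its initial spread.

**Lemma A.2.** *Every phase of a normal trajectory splits into at most $141$ blocks.*

**Proof.** Rescale affinely so that the initial minimum and maximum are $0$ and $1$. Throughout the phase, the minimum is at most $\eta$ and the maximum is at least $1-\eta$. Let $y_t$ be the middle entry. Call time $t$ *low* if $y_t<\mu/2$, *high* if $y_t>1-\mu/2$, and *central* otherwise.

In a step of the phase leaving time $t$, row $l$ has no weight on $h$, and it has weight on $m$ only if $y_t\le\zeta$. Symmetrically, row $h$ has no weight on $l$, and it has weight on $m$ only if $y_t\ge1-\zeta$.

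A step between low times has low type, since weight on $h$ would give a middle entry of at least $\mu(1-\eta)\ge\mu/2$. A step from a low time to a high time has row $m$ equal to $\mathbf e_h$. Otherwise the new middle entry would be at most $1-\mu+\mu^2/2\le1-\mu/2$. The symmetric statements also hold.

*(a) A segment without central times splits into at most $7$ blocks.* It is one block until the first crossing between low and high times. After that crossing the vector has only two distinct entries, and all later steps of the segment preserve those two values. There are only six such vectors.

*(b) A segment with constant minimum and maximum splits into at most $13$ blocks.* Every step leaving a vector with three distinct entries has middle type. At most six other steps occur.

*(c) From the first central time on, the maximum is constant.* Let $\Delta_t$ be the maximum minus $y_t$. Suppose the step leaving a time $k$ in this range lowers the maximum. Then $k$ is high and $0<\Delta_k\le\zeta$.

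Let $j,\dots,k$ be the maximal interval of high times ending at $k$. Time $j-1$ belongs to the phase and is not high. Steps of high type preserve $\Delta=0$, so $\Delta$ is positive throughout this interval. The step into $j$ has row $h$ equal to $\mathbf e_h$, so its row $m$ differs from $\mathbf e_h$. Therefore

$$\Delta_j\ge\mu\Delta_{j-1}\ge\mu(\mu/2-\eta)\ge\mu^2/4.$$

While $\Delta>\zeta$, each step in the interval has both high and middle type, and multiplies $\Delta$ by a factor in $[\mu,1]$. Since $\mu^8/4>\zeta$, at least seven of these factors are below $1$ before $\Delta$ first becomes at most $\zeta$.

Two of those seven steps begin at the same ordering. The product between their starting times shows that the copy for this ordering is available. Normality then forces a copy or a collapse at the earlier time. Either makes $\Delta=0$, a contradiction.

*(d) Central times with the same ordering have the same minimum.* Suppose the minimum rises between two such times $j<k$. Let $P$ be the product of the intervening steps. By (c) the maximum is constant, and at time $j$ it is attained only at $h$. So row $h$ of the product from $j$ to any time up to $k$ is $\mathbf e_h$.

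Some time $t\in[j,k)$ has $y_t\le\zeta$, because the minimum rises. As $y_k>\zeta$, row $m$ of the product from $t$ to $k$ has positive weight on $h$. Hence so does row $m$ of $P$. Row $l$ of $P$ is not $\mathbf e_l$, again because the minimum rises.

It follows that $P^2$ fixes $h$ and has a positive column $h$. The collapse onto $h$ is available, so normality makes $\mathbf f_{j+1}$ constant. This is impossible within a phase.

By (d), at most six minima occur at central times. For each, the segment from its first central time to its last satisfies (b). What remains consists of at most seven segments as in (a), with at most two connecting steps each. The total is at most $6\cdot13+7\cdot9=141$ blocks. □

**Proof of Theorem 5.1.** Compute positive integers $q,n$ with

$$(1-\eta)^q\le\theta/2,\qquad 142\,q\,(1-\mu)^n\le\theta/2.$$

Divide a normal trajectory greedily into maximal phases separated by single steps. A phase together with its following step multiplies the spread by less than $1-\eta$. Discard whatever follows the first $q$ such pairs. This loses at most $\theta/2$ in success probability, since later entries stay between the current minimum and maximum.

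By Lemma A.2, at most $142q$ blocks remain. Shorten each by Lemma A.1. Stochastic matrices do not increase errors in the maximum norm, so this loses at most another $\theta/2$.

Thus the best plan of length at most $142q(6n+5)$, over the enlarged action set, has success probability within $\theta$ of the value. Exhaustive search finds it. □
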